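# A Short Proof of the Reduction Result for Location Problems with Polyhedral Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

One facility is to be placed in a normed plane containing finitely many disjoint closed convex polyhedral barriers, so as to minimize a convex nondecreasing function of its barrier distances to given points. Klamroth proved that an optimal location in the interior of a cell of a certain visibility grid solves one of finitely many unconstrained convex problems. We give a short, self-contained proof. Its geometric part is a single shortcut, taken at the first point of a path from which the destination can be seen. We also show that, for a suitable choice of the convex problem, the conclusion holds at every local optimum that does not lie on a barrier, whether or not it lies on the grid.

*Keywords: location, barriers to travel, visibility, convex subproblems*

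# 1 Introduction

Barriers to travel make distances non-convex, and with them the usual objectives of planar location theory. Reduction results recover convexity by passing to finitely many problems without barriers.

Larson and Sadiq 1983 [8] found a finite set of candidate locations for the median problem with the Manhattan metric. Butt and Cavalier 1996 [3] treated the Euclidean median problem by replacing each existing facility with the last barrier vertex on a shortest path to the new one. Klamroth 2001 [7, Theorem 1] proved a reduction for all norms and all convex nondecreasing objectives. That theorem is our subject.

Most of the work in [7] is geometric. Following Viegas and Hansen 1985 [9], a shortest path is first made polygonal. Its breaking points are then repeatedly deleted or moved until all of them are barrier vertices. A further argument shows that shadows have piecewise linear boundaries, which yields the cells. There are other routes to the structure of shortest paths. The textbook local shortening argument [2, Chapter 15] starts from a shortest path and uses strict convexity of the Euclidean norm. Hershberger and Snoeyink 1994 [6] treat Euclidean and polygonal distance functions through universal covers.

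We replace this geometry by one step. Follow any path until the destination comes into sight, and then go straight. Unless the destination was in sight from the start, the straight part passes through a vertex. This needs no iteration, no prior existence of shortest paths and no description of the shadows, and it is the same for every norm.

Several ingredients are known. The closing comparison with a convex majorant in Theorem 1 is Klamroth's. Lemma 1, which we prove directly, is a form of the standard fact that the lines of sight bounding a visibility polygon pass through vertices; see, for example, Banzal, Cortés and Martínez 2026 [1, Lemma 4.1]. Preferring the nearest vertex, as we do in Theorem 2, is the tie-breaking rule used for $l_1$ shortest path maps by Fekete, Mitchell and Beurer 2005 [4, Section 2].

We use the model of [7]. Let $B_1,\dots,B_N\subseteq\mathbb R^2$ be pairwise disjoint closed convex polyhedra with union $\mathcal B$. Their extreme points, called *vertices*, form a finite set $\mathcal P$. The feasible region is the closed set

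$$F:=\mathbb R^2\setminus\operatorname{int}(\mathcal B)=\mathbb R^2\setminus\bigcup_i\operatorname{int}(B_i).$$

Let $d(X,Y)=\|Y-X\|$ for an arbitrary norm. A *permitted path* is a piecewise continuously differentiable path $p$ in $F$, and its length is $\int\|p'(t)\|\,dt$. The *barrier distance* $d_{\mathcal B}(X,Y)$ is the infimum of the lengths of permitted paths from $X$ to $Y$. It is symmetric, satisfies the triangle inequality, and is at least $d(X,Y)$, because $\|\int p'\|\le\int\|p'\|$.

Given existing facilities $Ex_1,\dots,Ex_M$ in one component of $F$ and a convex nondecreasing function $f$, the problem is

$$\min_{X\in F}\ f_{\mathcal B}(X):=f\big(d_{\mathcal B}(Ex_1,X),\dots,d_{\mathcal B}(Ex_M,X)\big). \tag{1}$$

Only locations for which these distances are finite are considered.

Section 2 contains the shortcut argument and Section 3 the reduction result. Section 4 removes the grid from the statement, and Section 5 concludes.

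# 2 Shortest paths around barriers

We say that $X$ *sees* $Y$ if the segment $[X,Y]$ lies in $F$. In that case $d_{\mathcal B}(X,Y)=d(X,Y)$. Since $F$ is closed, the points seen by $X$ form a closed set.

**Lemma 1** *Suppose that $X$ sees $Z$, and that $Z$ is a limit of points $Z_n\in F$ which $X$ does not see. Then $[X,Z]$ contains a vertex other than $X$.*

**Proof:** On its way from $X$ to $Z_n$, the segment $[X,Z_n]$ enters the interior of a barrier and then leaves it at a boundary point $W_n$. After passing to a subsequence, all $W_n$ lie on the same facet $e$ of the same barrier $B$ and converge to a point $W\in e\cap[X,Z]$.

Let $H$ be the open half-plane that contains $\operatorname{int}(B)$ and has $e$ on its boundary. The segment $[X,W_n]$ meets $H$ and ends on $\partial H$, so $X\in H$. Hence $W\ne X$ and $[X,W)\subseteq H$. Near any point of $e$ other than a vertex, $H$ coincides with $\operatorname{int}(B)$. Since $[X,W)$ avoids $\operatorname{int}(B)$, the point $W$ is a vertex. □

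Let $E,X\in F$ with $d_{\mathcal B}(E,X)<\infty$. We call $I\in\{E\}\cup\mathcal P$ an *intermediate point* for $(E,X)$ if

$$d_{\mathcal B}(E,X)=d_{\mathcal B}(E,I)+d(I,X). \tag{2}$$

By the triangle inequality, (2) forces $d_{\mathcal B}(I,X)=d(I,X)$. The intermediate points of [7] lie on a shortest path and satisfy this last equality, so all of them satisfy (2).

**Lemma 2** *If $E,X\in F$ and $d_{\mathcal B}(E,X)<\infty$, then some intermediate point $I$ for $(E,X)$ sees $X$. If $X\ne E$, we can take $I\ne X$.*

**Proof:** If $X=E$, take $I=E$. Otherwise let $p$ be any permitted path from $E$ to $X$, and let $Z$ be its first point seen by $X$. If $Z=E$, put $I=E$. If not, $Z$ is a limit of earlier points of $p$, and Lemma 1 gives a vertex $I\ne X$ on $[Z,X]$. In both cases $I$ sees $Z$ and $X$, and

$$
\begin{aligned}
d_{\mathcal B}(E,I)+d(I,X)&\le d_{\mathcal B}(E,Z)+d(Z,I)+d(I,X)\\
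&=d_{\mathcal B}(E,Z)+d(Z,X)\ \le\ \operatorname{length}(p).
\end{aligned}
$$

Minimize the left side over the finitely many $I\in(\{E\}\cup\mathcal P)\setminus\{X\}$ that see $X$. Since $p$ was arbitrary, the minimum is at most $d_{\mathcal B}(E,X)$. By the triangle inequality it is also at least $d_{\mathcal B}(E,X)$. □

**Remark.** Apply Lemma 2 again with $I$ in place of $X$, and so on. The barrier distance from $E$ strictly decreases, so no vertex recurs and we arrive at $E$. Thus a shortest path exists that is polygonal and bends only at vertices. This is the path property of [9] for $l_p$-norms, of Hamacher and Klamroth 1997 [5] for block norms, and of [7] for all norms. It shows that our infimum is the minimum used in [7], and that the constants $c_m$ below are the visibility graph distances used there. The proofs of our theorems do not depend on it.

# 3 Reduction to convex location problems

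For a location $X$, choose an intermediate point $I_m$ for each pair $(Ex_m,X)$, as Lemma 2 permits. Put $c_m:=d_{\mathcal B}(Ex_m,I_m)$ and

$$f_X(Y):=f\big(c_1+d(I_1,Y),\dots,c_M+d(I_M,Y)\big),\qquad Y\in\mathbb R^2. \tag{3}$$

This function is convex because $f$ is convex and nondecreasing. By (2), $f_X(X)=f_{\mathcal B}(X)$.

The *shadow* of $I\in F$ is

$$\operatorname{shadow}_d(I):=\{Y\in F: d_{\mathcal B}(I,Y)>d(I,Y)\}.$$

The *grid* $\mathcal G_d$ is the union of the facets of the barriers and the boundaries of the shadows of all vertices and existing facilities. Its *cells* are the regions into which it cuts $F$. By definition, the interior of a cell does not meet the grid. The following statement therefore contains [7, Theorem 1].

**Theorem 1** *Let $X^*\notin\mathcal G_d$ be a locally optimal solution of (1), for example an optimal solution in the interior of a cell. Then, for every choice of intermediate points, $X^*$ minimizes $f_{X^*}$ over $\mathbb R^2$.*

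**Proof:** The point $X^*$ lies on no facet, so it is interior to $F$. It lies outside each $\operatorname{shadow}_d(I_m)$ by (2), and it is not on the boundary of that shadow by hypothesis. Hence all $Y$ near $X^*$ are feasible and satisfy

$$d_{\mathcal B}(I_m,Y)=d(I_m,Y),\qquad m=1,\dots,M. \tag{4}$$

The triangle inequality now gives $d_{\mathcal B}(Ex_m,Y)\le c_m+d(I_m,Y)$. By local optimality and the monotonicity of $f$,

$$f_{X^*}(X^*)=f_{\mathcal B}(X^*)\le f_{\mathcal B}(Y)\le f_{X^*}(Y)$$

for all $Y$ near $X^*$. A local minimum of the convex function $f_{X^*}$ is global. □

This completes the proof of the reduction result.

# 4 Consequences for the search for an optimum

Theorem 1 says nothing about optima on the grid, and the algorithms of [7] search the grid separately for them. A second use of Lemma 1 shows that the convex subproblems already account for all such optima outside the barriers.

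**Theorem 2** *Let $X^*\notin\mathcal B$ be a locally optimal solution of (1). Among the intermediate points for $(Ex_m,X^*)$ that see $X^*$, let $I_m$ be one nearest to $X^*$. With this choice, $X^*$ minimizes $f_{X^*}$ over $\mathbb R^2$.*

**Proof:** The points $I_m$ exist by Lemma 2. Suppose that $[I_m,X^*]$ contained a vertex $J\ne I_m$. Then $J$ would see $X^*$, and

$$d_{\mathcal B}(Ex_m,X^*)\le d_{\mathcal B}(Ex_m,J)+d(J,X^*)\le c_m+d(I_m,X^*)=d_{\mathcal B}(Ex_m,X^*).$$

So $J$ would be a nearer intermediate point, which is impossible. By Lemma 1, $I_m$ therefore sees all feasible points near $X^*$. Since $X^*\notin\mathcal B$, all points near $X^*$ are feasible. Thus (4) holds, and the proof ends as for Theorem 1. □

Each $I_m$ has at most $|\mathcal P|+1$ possible values, which gives the following.

**Corollary 1** *Every locally optimal solution of (1) lies on the boundary of a barrier or minimizes over $\mathbb R^2$ one of the at most $(|\mathcal P|+1)^M$ convex functions (3).*

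As in [7], this is a necessary condition. A minimizer of a subproblem must still be checked against (1).

On the grid, the choice of intermediate points matters. Take the $l_1$-norm, the barrier $[1,2]\times[0,3]$, the facilities $Ex_1=(0,1)$ and $Ex_2=(4,1)$, and $f(s,t)=s+t$. A permitted path between the facilities crosses the line $x=3/2$ at height at most $0$ or at least $3$, so $f_{\mathcal B}\ge6$. The point $X^*=(3,0)$ has barrier distances $4$ and $2$ and is therefore optimal.

The choice $I_1=Ex_1$, $I_2=Ex_2$ satisfies (2), but gives $f_{X^*}(Ex_1)=4<6$. Theorem 2 chooses $I_1=(2,0)$ and $I_2=Ex_2$. Then $c_1=3$, $c_2=0$, and the minimum of $f_{X^*}$ is $3+d(I_1,I_2)=6$, attained at $X^*$.

# 5 Conclusions

For disjoint convex polyhedral barriers in a normed plane, one shortcut from the first visible point of a path produces the intermediate points. Klamroth's reduction for convex nondecreasing objectives then follows from the triangle inequality and convexity. The piecewise linearity of the grid is neither used nor reproved here. If the nearest intermediate points in sight are chosen, the reduction holds at every local optimum outside the barriers and can be stated without any grid.
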